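# On the Robustness of Efficiency: Exact Limits of Uncoupled Learning with Deviants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who see only their own actions and utilities can learn to maximize welfare if all of them follow the same algorithm. Shah and Marden recently showed that a single deviant can defeat every such algorithm in some game, and suggested that robustness may require communication. We determine how much robustness is possible without it. First, we consider faulty deviants, who may play any sequence of actions but do not react to the others. We characterize exactly the information structures in which the remaining players can learn to maximize their own welfare: whichever mixed action the deviants use, a group of players that cannot jointly detect the actions of the others must also be unable to affect them. A single completely uncoupled algorithm succeeds whenever this holds, against any number of unidentified deviants. Next, we consider strategic deviants, who know the game, react, and collude. In generic games, the smallest worst-case loss of maximin welfare is the integer part of the binary logarithm of their number of joint actions, capped by the number of remaining players. When all players have the same known number of actions, this improves to one unit per deviant, and unrestricted communication cannot reduce it.

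## I. Introduction

Wind farms, sensor arrays, and wireless networks are run by many local controllers. Each one measures its own performance, which depends on the other controllers in ways that are hard to model. Game-theoretic learning treats the controllers as players and looks for rules that optimize the whole system from these measurements. A rule that uses only a player's own past actions and utilities is called *completely uncoupled*. Marden, Young, and Pao [2] gave such a rule that maximizes *welfare*, the sum of the utilities, in every interdependent game. Menon and Baras [3] worked instead with a strongly connected graph of interactions and one-bit messages, and recent work allows the message links to fail at random [4].

These guarantees assume that every player conforms. Akbar et al. [5] studied how stubborn, confused, and strategic players affect stochastic learning. Shah and Marden [1] then proved that no completely uncoupled algorithm tolerates a stubborn or confused deviant in every interdependent game, and that no welfare-maximizing one is incentive compatible. Their counterexamples leave open which games admit robust learning, how much harm a deviant can force, and whether the lack of communication is to blame. The closest positive results that we know concern one family of games, multiplayer bandits with collisions. There, labeled players who know the collision rule achieve sublinear regret against arbitrary reward sequences fixed in advance [6], [7].

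This work addresses the three questions. We first consider *faulty* deviants, whose actions vary arbitrarily over time but do not respond to play. We introduce a condition called *reciprocity* and construct an algorithm that has no regret for the welfare of the conforming players in every reciprocal game. Like the algorithm of [2], it needs only an upper bound on the number of players. When reciprocity fails, even algorithms tailored to the information structure fail against independent and identically distributed faults. Generic games are reciprocal, so the impossibility of maximizing residual welfare found in [1] is confined to a null set of games.

Next, we consider *strategic* deviants in generic games. If they have $|\Omega|$ joint actions and every player has at least $m\ge2$ actions, a second algorithm limits the loss of maximin welfare to $\lfloor\log_m|\Omega|\rfloor$, however large the system is. We prove a matching lower bound.

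The constructions use several existing ideas. Signaling through actions is standard in multiplayer bandits [6], [7]. Faulty deviants make the game an arbitrarily varying channel, in which a jammer can imitate a sender [8] and decoding to a list is a known remedy [9]. We also use nearly independent sign sequences [10], forwarding of observations [11], authentication by random nonces [12], and exponential weights with bandit feedback [13]. Reciprocity is analogous to cut-balance in consensus [14]. The second algorithm uses genericity, as in [15], together with Douceur's idea of challenging all claimed identities simultaneously [16].

## II. Model

### A. Games

A finite game $G$ has $N$ players with action sets $\mathcal A_i$ and utilities $U_i$ taking values in $[0,1)$. The players are divided into a set $\mathcal D$ of *deviants* and a nonempty set $\mathcal H$ of *conforming* players. We write $a\in\mathcal A=\prod_{i\in\mathcal H}\mathcal A_i$ and $\omega\in\Omega=\prod_{j\in\mathcal D}\mathcal A_j$ for their action profiles, and $\mathcal A_S=\prod_{i\in S}\mathcal A_i$. Following [1], the objective is the *residual welfare*
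$$W(a,\omega)=\sum_{i\in\mathcal H}U_i(a,\omega),$$
which is the usual welfare when $\mathcal D=\emptyset$. The game is *generic* if every $U_i$ is injective.

The *observation* of player $i$ is $y_i=(a_i,U_i(a,\omega))$, and $y_S=(y_i)_{i\in S}$. Two games with the same players and actions are *equivalent* if, for each $i\in\mathcal H$, the map $(a,\omega)\mapsto y_i$ has the same level sets in both. Equivalent games have the same information structure but may have different preferences.

### B. Learning Algorithms

The game is repeated at timesteps $t=1,2,\dots$. A completely uncoupled algorithm $F_i$ draws $a_i(t)$ from
$$p_i(t)=F_i\big(y_i(1),\dots,y_i(t-1)\big).$$
Our algorithms store private random draws, which by Kuhn's theorem does not enlarge this class. The *regret* is
$$R(T)=\max_{a\in\mathcal A}\sum_{t=1}^T\big[W(a,\omega(t))-W(a(t),\omega(t))\big].$$
The players have *no regret* if $\limsup_T R(T)/T\le0$ almost surely.

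### C. Deviants

We consider two behaviors.

- **Faulty:** Fix a nonempty polytope $Q\subseteq\Delta(\Omega)$. The deviants are *$Q$-faulty* if they draw each $\omega(t)$ independently from some $q(t)\in Q$. The sequence $q(t)$ is fixed before play and may depend on the game and the algorithm.
- **Strategic:** The deviants choose $\omega(t)$ jointly, knowing the game, the algorithm, and all earlier action profiles.

Stubborn and confused deviants correspond to $Q=\{q\}$ with $q$ a point mass or uniform. When $Q=\{q\}$, the martingale strong law shows that no regret implies that maximizers of expected residual welfare are played with limiting frequency one. The choice $Q=\Delta(\Omega)$ allows every sequence of actions. A changing environment or finite-valued noise can be modeled as one more deviant.

## III. Results

### A. Faulty Deviants

Let $\omega\sim q$, $S\subseteq\mathcal H$, and $l\in\mathcal H\setminus S$. The *influence* $I_q(l\to S)$ is the largest total variation distance between the laws of $y_S$ at two profiles $a,a'$ that differ only in the action of $l$. It is convex and Lipschitz in $q$, nondecreasing in $S$, and the same in equivalent games.

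**Definition 1.** A set $S\subseteq\mathcal H$ is *deaf* at $q$ if $I_q(l\to S)=0$ for all $l\in\mathcal H\setminus S$. The game is *reciprocal* at $q$ if every deaf set $S$ satisfies $I_q(i\to\{k\})=0$ for all $i\in S$ and $k\in\mathcal H\setminus S$.

In a reciprocal game, the deviants may still split the players into changing groups, imitate players who do not exist, and hide a player from every individual observer. The following *robust welfare-maximizing* algorithm, $\texttt{RWM}(c)$, handles all three. Its only parameter is an integer $c\ge N$. Players exchange packets by slightly perturbing their actions, and each player optimizes jointly with those it has recently heard from.

**Schedule:** Play proceeds in phases $s=1,2,\dots$, each started afresh. Put $\varepsilon=1/s$, $\theta=s^{-c-2}$, and $\beta=\theta/s$. A phase has $s^2$ *blocks* of $L=s^5$ *epochs*, for a total of $K=s^7$ epochs. An epoch has $M=s^\gamma$ *slots* of level $1$, where the integer $\gamma=\gamma(c)$ is fixed in Appendix B. For $j\le c$, a level-$j$ slot consists of $w_j$ slots of level $j+1$ and lasts $n_j$ timesteps, where
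$$n_{c+1}=1,\qquad \ell_j=s^7+n_{j+1}^2,\qquad w_j=\ell_j\beta^{-5},\qquad n_j=w_jn_{j+1}.$$
A player's *transcript* of a slot is the partition of its timesteps into cells on which that player's observation is constant.

**Code:** A level-$j$ *packet* is a string of $\ell_j$ bits, read in a fixed format. For each such packet $\mu$ and each $z\in[s]=\{1,\dots,s\}$, fix a word $x_{\mu,z}\in\{\pm1\}^{w_j}$. We view it as a function on any level-$j$ slot that is constant on each level-$(j+1)$ subslot. For a set $J$ of pairs $(\mu,z)$, let $x_J$ be the product of their words. The words are chosen so that
$$|\text{mean of }x_J|\le\beta^2/2\quad\text{whenever }1\le|J|\le4c.\tag{1}$$
For a subset $E$ of a level-$j$ slot, put
$$\langle E,J\rangle=\frac1{n_j}\sum_{t\in E}x_J(t).$$
We say that $E$ *reveals* $\mu$ if $|\langle E,J\rangle|\ge\theta$ for some $J$ with $|J|\le c$ that contains a pair $(\mu,z)$.

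**State:** At the start of a phase, player $i$ draws a uniform $s$-bit *name* and trusts nobody. It numbers its actions $1,\dots,|\mathcal A_i|$. It keeps integer scores $\mathrm{sc}_i(C,\alpha)$, initially zero, indexed by a set $C$ of names and a profile $\alpha\in\mathcal A_C$. At the start of each block it discards all reports and creates its own *report*. This contains the block number, its name, $|\mathcal A_i|$, its nonzero scores, and an independent uniform seed in $[s]$ for each epoch of the block.

**Action selection:**

- At the start of an epoch, the *team* $C$ of player $i$ is the set of authors of the reports it holds. From these reports it computes
$$P_C(\alpha)\propto\exp\Big(\frac1{sL}\sum_{l\in C}\mathrm{sc}_l(C,\alpha)\Big),\qquad\alpha\in\mathcal A_C.$$
By a fixed rule, it selects a surjection $[s]\to\mathcal A_C$ whose image $\tilde P_C$ of the uniform law is closest to $P_C$ in $\ell_1$. Applying it to this epoch's seed in the report with the smallest name gives a profile $\alpha_C$. The player's *baseline* $\bar a_i$ is its coordinate of $\alpha_C$.
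- At the start of a level-$j$ slot, it draws a uniform sign $\zeta_{i,j}$. If $j<c$, it also draws a *pointer*, uniformly among all level-$(j+1)$ slots of the phase. Its packet $\mu_{i,j}$ contains its name as sender, the names it trusts, and the reports it holds. If the pointer lies in an earlier epoch, the packet also contains the pointer and the player's transcript of that slot.
- At each timestep, with $\delta_z$ the point mass at $z$ and $d_{i,z}=\delta_z-\delta_{\bar a_i}$, it plays according to
$$p_i(t)=\delta_{\bar a_i}+\varepsilon\sum_{j=1}^c\sum_{z\in\mathcal A_i}\big(1+\zeta_{i,j}\,x_{\mu_{i,j},z}(t)\big)\,d_{i,z}.\tag{2}$$

**State update:** At the end of each epoch, player $i$ does the following.

- *Decode.* For $j=1,\dots,c$ in order, it considers every elapsed level-$j$ slot $\sigma$ of the phase. It takes its own transcript of $\sigma$ and all transcripts of $\sigma$ in decoded level-$(j-1)$ packets. It decodes every packet revealed by an intersection of at most $c$ of their cells.
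- *Trust.* It trusts the sender of a decoded packet if the packet lists $i$'s name as trusted. It also does so if the packet contains a transcript with a cell that reveals a packet whose sender is $i$.
- *Collect.* It acquires all reports of the current block that appear in decoded packets with trusted senders.
- *Score.* If the block has ended, it adds $\big\lfloor\sum_e\bar u_i(e)/\tilde P_C(\alpha)\big\rfloor$ to $\mathrm{sc}_i(C,\alpha)$. Here $\bar u_i(e)$ is its average utility in epoch $e$. The sum runs over the epochs of the block in which its team was $C$ and $\alpha_C=\alpha$.

If (1) cannot be met or $2c\varepsilon|\mathcal A_i|>1$, the player uses its first action for the whole phase. An undefined baseline is also the first action, and packet fields that do not fit are left empty.

**Proposition 1.** *Suppose that $G$ is reciprocal at every $q\in Q$, the deviants are $Q$-faulty, and the conforming players follow $\texttt{RWM}(c)$ with $c\ge N$. Then $R(T)\le O(T^{1-\nu})$ almost surely, where $\nu>0$ depends only on $c$.*

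The proof is in Appendix B. The following examples show what reciprocity requires.

**Example 1 (Networks).** Suppose that each $U_k$ is an injective function of the actions of $k$ and its in-neighbors in a directed graph. At every $q$, the influence $I_q(l\to S)$ is $1$ if there is an edge from $l$ into $S$, and $0$ otherwise. Reciprocity therefore holds exactly when, after the deviants are deleted, every remaining edge lies on a directed cycle. Generic games qualify for every $\mathcal D$. So do undirected networks, even when the deletion disconnects them.

**Example 2 (A Biased Deviant).** Let $a_1,a_2\in\{0,1\}$ and $\omega\in\{0,1,2\}$, with
$$U_1=\tfrac12\big(a_2\oplus\mathbf 1[\omega=0]\big),\qquad U_2=\tfrac12a_1.$$
Player 1 always influences player 2, and $\{1\}$ is deaf exactly when $q(0)=1/2$. The game is reciprocal for every stubborn deviant and for the confused one, but not for this biased one. Example 2 of [1] has the same obstruction at a point mass.

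**Example 3 (Joint Detection).** Let $a_1,a_2,a_3,\omega\in\{0,1\}$, with
$$U_1=\tfrac14(2a_2+\omega),\qquad U_2=\tfrac14\big(2a_1+(a_3\oplus\omega)\big),\qquad U_3=\tfrac12a_1.$$
With a confused deviant, player 3 is affected by player 1 but influences no individual player. However, players 1 and 2 can recover $a_3$ by pooling their observations. No nonempty proper set is deaf, so the game is reciprocal. Thus pairwise influences do not determine reciprocity, which is why packets carry transcripts.

Our main result is that no algorithm handles more information structures than $\texttt{RWM}$.

**Theorem 2.** *For every finite game $G$, set of deviants $\mathcal D$, and polytope $Q$, the following are equivalent.*

*(a) $G$ is reciprocal at every $q\in Q$.*

*(b) In every game equivalent to $G$, $\texttt{RWM}(c)$ with $c\ge N$ has no regret against all $Q$-faulty deviants.*

*(c) For each $q\in Q$, some completely uncoupled algorithms $(F_i)_{i\in\mathcal H}$, which may depend on $G$, $\mathcal D$, and $q$, have no regret against $\{q\}$-faulty deviants in every game equivalent to $G$.*

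*Proof.* Equivalence preserves influence, so (a) implies (b) by Proposition 1. Clearly (b) implies (c).

Suppose that (a) fails at $q$. Then some member of a deaf set $S$ influences a player $k\notin S$. Hence there are a profile $a^\circ$ and a value $v$ such that
$$\psi(a_S)=\Pr_{\omega\sim q}\big[U_k(a_S,a^\circ_{-S},\omega)=v\big]$$
is not constant. Put $\Delta=\max\psi-\min\psi$ and $\eta=\Delta/(32N)$. Define games $G^+$ and $G^-$ by $U_l^\pm=\eta U_l$ for $l\in S$, and
$$U_l^\pm=\eta U_l+\tfrac12\mathbf 1[a_l=a_l^\circ]+\tfrac18\mathbf 1[l=k]\big(1\pm\mathbf 1[U_k=v]\big)$$
for $l\in\mathcal H\setminus S$. Since $\eta<1/8$, these utilities lie in $[0,1)$, and for fixed $a_l$ they are injective functions of $U_l$. Both games are therefore equivalent to $G$.

Apart from the terms $\eta U_l$, replacing $a_{-S}$ by $a^\circ_{-S}$ never lowers expected residual welfare. A profile $a$ thus falls short of the optimum by at least $(\max\psi-\psi(a_S))/8-N\eta$ in $G^+$, and by at least $(\psi(a_S)-\min\psi)/8-N\eta$ in $G^-$. These bounds sum to $\Delta/16$.

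Because $S$ is deaf, the law of $y_S(t)$ given the past and $a(t)$ depends only on $a_S(t)$. This law is the same in both games. By induction, under any algorithms $(F_i)$, the joint history of $S$ has the same law in both games. The two expected regrets therefore sum to at least $\Delta T/16$. Since $R(T)/T$ is bounded, (c) fails. ∎

In particular, if every fixed fault distribution can be handled by some algorithm, then all time-varying faults can be handled by one algorithm. For $\mathcal D=\emptyset$, the theorem gives the exact condition that replaces interdependence: every edge of the pairwise influence graph must lie on a cycle.

### B. Strategic Deviants

Strategic deviants can hold the expected residual welfare in every timestep to the *maximin welfare*
$$W^*=\max_{p\in\prod_{i\in\mathcal H}\Delta(\mathcal A_i)}\ \min_{\omega\in\Omega}W(p,\omega),$$
because the conforming players' actions are independent given the past profiles. Players who knew $G$ and $\mathcal D$ could guarantee $W^*$. We ask how much is lost when they know neither.

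For an integer $m\ge2$, call a game *$m$-generic* if it is generic and every player has at least $m$ actions. In such a game, the *signal*
$$\xi(t)=\min\{t'\le t: y_i(t')=y_i(t)\}$$
is the first time at which the current action profile occurred. Every player computes the same signal, so the conforming players can keep a common schedule. In the *roll-call* algorithm $\texttt{RC}(m)$, phase $s=1,2,\dots$ has four parts. All enumerations and ties follow a fixed order.

**Exploration:** Each player takes one uniformly random action. Let $Y$ be the set of all signals seen so far. If a signal outside $Y$ appears later in the phase, the phase ends at once.

A *candidate* is any partition of $Y$ with at least $m$ cells. Let $\Pi_i$ be the partition of $Y$ by player $i$'s own action. If $\Pi_i$ is a candidate, player $i$ *selects* a cell by playing the corresponding action. Otherwise it plays its first action for the rest of the phase.

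**Roll call:** One timestep is used for each assignment of a cell to every candidate, and player $i$ selects the cell assigned to $\Pi_i$. A candidate *survives* if the signal lies in its assigned cell at all of these timesteps.

**Reporting:** For each $\xi\in Y$, $s$ timesteps are used. If player $i$ receives utility $u$ at $\xi$, it selects its first cell in $\lfloor su\rfloor$ of them and another cell in the rest. A survivor's reported utility at $\xi$ is the fraction of these timesteps in which the signal lies in its first cell. Let $\hat W(\xi)$ be the sum of the survivors' reported utilities.

**Search:** A *plan* gives each survivor a distribution over its cells, with probabilities that are multiples of $1/s$. There are $s(s+1)^{|Y|}$ rounds of $s^3$ timesteps. A plan's *rating* is the lowest average of $\hat W$ in a round of this phase that used it, or $+\infty$ if it is unused. Each round uses a plan of highest rating, and the players select cells independently according to it.

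**Proposition 3.** *Suppose that $G$ is $m$-generic and the conforming players follow $\texttt{RC}(m)$. Against any strategic deviants, almost surely,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TW(a(t),\omega(t))\ge W^*-\lfloor\log_m|\Omega|\rfloor.$$

The proof is in Appendix C. Call an algorithm *efficient* if, whenever all players follow it in an $m$-generic game, average welfare converges almost surely to its maximum.

**Theorem 4.** *Fix $\mathcal H$, a nonempty $\mathcal D$, and action sets of size at least $m$. Let*
$$\lambda=\min\big\{|\mathcal H|,\ \lfloor\log_m|\Omega|\rfloor\big\}.$$

*(a) $\texttt{RC}(m)$ is efficient, and in every $m$-generic game with these action sets it guarantees long-run residual welfare at least $W^*-\lambda$.*

*(b) For every efficient completely uncoupled algorithm $F$ and every $\lambda'<\lambda$, there is such a game in which strategic deviants hold long-run residual welfare below $W^*-\lambda'$.*

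*Proof.* Part (a) follows from Proposition 3, applied with and without deviants, and from $W\ge0\ge W^*-|\mathcal H|$.

For (b), let $r=\lfloor\log_m|\Omega|\rfloor$ and $0<\eta<1/2$. Fix an action $A$ of one conforming player. Let $G'$ be a game among $\mathcal H$ and $r$ further players with $m$ actions each. If $A$ is played, each member of $\mathcal H$ receives $(1-2\eta)\lambda/|\mathcal H|$ and the others receive $0$. Otherwise, members of $\mathcal H$ receive $0$ and the others receive $1-\eta$. Make $G'$ generic by nonnegative perturbations that total less than $\eta$ at every profile. Since $(1-\eta)r-(1-2\eta)\lambda\ge\eta$, no welfare maximizer of $G'$ uses $A$.

Identify the $m^r$ profiles of the further players with a subset of $\Omega$. On this subset, let $G$ give $\mathcal H$ the same utilities as $G'$. Elsewhere, use the same base utilities with new perturbations of the same kind. Choose these and the deviants' utilities so that $G$ is generic. Playing $A$ shows that $W^*\ge(1-2\eta)\lambda$.

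The deviants now simulate the $r$ further players following $F$ in $G'$. By efficiency, $A$ has limiting frequency zero, so long-run residual welfare is at most $\eta$. Taking $\eta$ small proves (b). ∎

Suppose that every deviant has exactly $m$ actions. Then $\lambda=\min\{|\mathcal H|,|\mathcal D|\}$, and $G'$ differs from $G$ only in the deviants' utilities. The proof of (b) then applies unchanged to players who know $N$, observe all actions, and exchange arbitrary messages, provided that utilities are private. In this case communication does not improve the worst-case loss at all.

## IV. Conclusion

This work identifies the limits of robust welfare maximization without communication. Against faulty deviants, the only obstruction is a group that affects others but cannot detect them. Against strategic deviants in generic games, the unavoidable loss is the number of players they can impersonate, capped by the number of conforming players. Thus, although incentive compatibility is impossible [1], the harm per conforming player from a fixed group of deviants can be made to vanish as the system grows.

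Both algorithms are designed to establish possibility. They use a common clock, exact comparisons of utilities, and growing memory, and they converge very slowly. Optimal rates remain open, as does the exact loss from strategic deviants in sparse networks.

## Appendix

### A. Standard Tools

**(T1)** *Hoeffding–Azuma* [13]. If $X_1,\dots,X_n$ each lie in an interval of length $b$, then $\sum_t(X_t-\mathbb E[X_t\mid\text{past}])$ exceeds $x$ with probability at most $\exp(-2x^2/(nb^2))$. The same bound holds for the lower tail.

**(T2)** *Bounded differences* [17]. Suppose that a function of $n$ independent variables changes by at most $1$ when one variable changes. Then it falls $x$ below its mean with probability at most $\exp(-2x^2/n)$.

**(T3)** *Exponential weights* [13, Thm. 2.2]. For every sequence of $B$ gain vectors in $[0,b]^n$, the exponential-weights distributions with rate $\eta$ earn at least the total gain of each coordinate, minus $(\ln n)/\eta+\eta Bb^2/8$.

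**(T4)** *Hoffman's bound* [18]. For a feasible finite system of linear constraints, the distance from any point to the feasible set is at most a constant times that point's largest violation.

For $S\subseteq\mathcal H$, let $\mathrm{In}_q(S)$ be the largest $I_q(l\to S)$ with $l\notin S$. Let $\mathrm{Out}_q(S)$ be the largest $I_q(i\to\{k\})$ with $i\in S$ and $k\notin S$. Empty maxima are zero.

**Lemma 5.** *If $G$ is reciprocal at every point of $Q$, there is a constant $\Lambda$ such that, for all $S$ and all $q\in\Delta(\Omega)$,*
$$\mathrm{Out}_q(S)\le\Lambda\big(\mathrm{In}_q(S)+\mathrm{dist}(q,Q)\big).$$

*Proof.* Both influences are Lipschitz in $q$, so it suffices to treat $q\in Q$. The set $Q_0=\{q\in Q:\mathrm{In}_q(S)=0\}$ is cut out of $Q$ by linear equations whose violations are at most $\mathrm{In}_q(S)$. If $Q_0$ is empty, then $\mathrm{In}_q(S)$ is bounded away from zero on $Q$. Otherwise, (T4) gives $\mathrm{dist}(q,Q_0)=O(\mathrm{In}_q(S))$, and $\mathrm{Out}_q(S)$ vanishes on $Q_0$ by reciprocity. ∎

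### B. Proof of Proposition 1

Fix a large phase $s$. Constants in $O(\cdot)$ depend only on $G$, $\mathcal D$, $Q$, and $c$. An event is *overwhelming* if its failure probability decays faster than every power of $s$. We repeatedly take union bounds over polynomially many events. The phase length $T_s=KMn_1$ is a polynomial in $s$.

Words satisfying (1) exist. Indeed, for random words, each of at most $e^{8c\ell_j}$ sets $J$ violates (1) with probability at most $2\exp(-\ell_j/(8\beta))$, by (T1).

Let $q_e$ and $q_\sigma$ be the empirical laws of $\omega(t)$ in epoch $e$ and slot $\sigma$. By (T1) and the convexity of $Q$, with overwhelming probability $\mathrm{dist}(q_e,Q)\le\varepsilon$ for every $e$. We fix such a sequence $\omega(\cdot)$, which is independent of the players' private draws. Write $E^\omega=\{t\in E:\omega(t)=\omega\}$.

**Step 1: The deviants can forge only a small, predetermined set of packets.**

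Put $Z_0=\emptyset$ and define $Z_1,\dots,Z_c$ recursively. A subset of a level-$j$ slot $\sigma$ is *preset* if it equals $\sigma$ or is an intersection of at most $c$ cells of transcripts of $\sigma$ contained in packets of $Z_{j-1}$. A nonempty set $J$ with $|J|\le2c$ is *heavy* if $|\langle E^\omega,J\rangle|\ge\beta$ for some preset $E$ at level $j$ and some $\omega$. Let $Z_j$ be the set of packets that occur in heavy sets.

Suppose that $h$ distinct sets $J$ are heavy for the same $E$ and $\omega$. Sum their words $x_J$ with the signs of $\langle E^\omega,J\rangle$. The Cauchy–Schwarz inequality and (1) give
$$h^2\beta^2\le h+h^2\beta^2/2,$$
so $h\le2/\beta^2$. By induction on $j$, each $|Z_j|$ is bounded by a polynomial in $s$.

The sets $Z_j$ depend only on $\omega(\cdot)$ and the code. Each packet contains polynomially many names, while each conforming name is uniform on $2^s$ values. With overwhelming probability, therefore, *the conforming players' names are distinct, and none appears in a packet of any $Z_j$*. We fix such names.

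**Step 2: Decoding one slot.**

Call a slot $\sigma$ *$(l,S)$-clear* if $I_{q_\sigma}(l\to S)\ge\varepsilon/2$.

**Lemma 6.** *With overwhelming probability, the following hold throughout the phase.*

*(a) Every decoded level-$j$ packet was sent by a conforming player or belongs to $Z_j$.*

*(b) Conforming players trust only conforming names and hold only reports created by conforming players.*

*(c) If a level-$j$ slot is $(l,S)$-clear, then some intersection of cells, one from each transcript of that slot by a member of $S$, reveals the level-$j$ packet that $l$ sent in it.*

*Proof.* Fix a level-$j$ slot $\sigma$. Condition on the state at the start of its epoch and on that epoch's signs and pointers of levels at most $j$. The $w_j$ subslots of $\sigma$ are then independent, and so are the players. The signs of higher levels have mean zero, and the words of lower levels are constant on $\sigma$. By (2), the conditional law of $a_l(t)$ for $t\in\sigma$ is
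$$\pi_l+\varepsilon\zeta_{l,j}\sum_zx_{\mu_{l,j},z}(t)\,d_{l,z},\qquad\pi_l=\delta_{\bar a_l}+\sum_zb_{l,z}d_{l,z},$$
where $b_{l,z}\in[0,2c\varepsilon]$ does not depend on $t$.

Fix $S\subseteq\mathcal H$, possibly empty, and a value $y$ of $y_S$. Put $E_{S,y}=\{t\in\sigma:y_S(t)=y\}$. Extend $f(a,\omega)=\mathbf 1[y_S=y]$ multilinearly to signed measures on the action sets. For $V\subseteq\mathcal H$ and $z\in\mathcal A_V$, define
$$\phi_{V,z}(\omega)=f\big((d_{l,z_l})_{l\in V},(\pi_l)_{l\notin V},\omega\big),\qquad J_{V,z}=\{(\mu_{l,j},z_l):l\in V\}.$$
Expanding the product law gives, for preset $E\subseteq\sigma$ and $|J|\le c$,
$$\mathbb E\langle E\cap E_{S,y},J\rangle=\sum_{\omega,V,z}\varepsilon^{|V|}\Big(\prod_{l\in V}\zeta_{l,j}\Big)\phi_{V,z}(\omega)\,\langle E^\omega,J\triangle J_{V,z}\rangle.\tag{3}$$
There are $O(1)$ terms, and $|\phi_{V,z}|\le2^N$. By (T1), the statistic differs from (3) by more than $\beta$ with probability at most $2\exp(-w_j\beta^2/2)$. There are at most $e^{2c\ell_j}$ choices of $J$ and polynomially many of $(\sigma,E,S,y)$. With overwhelming probability, all these errors are at most $\beta$.

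For (a), use induction on $j$. Every transcript used at level $j$ is genuine or comes from $Z_{j-1}$. Every nonempty tested set thus has the form $E\cap E_{S,y}$ with $E$ preset. Suppose that $J$ involves a packet that was not sent in $\sigma$ and is not in $Z_j$. Then every $J\triangle J_{V,z}$ involves this packet, so it is nonempty and not heavy. The statistic is $O(\beta)$, which is less than $\theta$.

For (b), a packet in $Z_j$ lists no conforming name. If a cell $E$ of its transcript reveals a packet through $J$, then $|\langle E^\omega,J\rangle|\ge\theta/|\Omega|\ge\beta$ for some $\omega$. The revealed packet then lies in $Z_{j+1}$ and has no conforming sender. Hence only genuine packets create trust, and all trusted names are conforming. By (a), every decoded packet with a trusted sender is genuine. The claim about reports follows by induction on time.

For (c), there are a value $y$ and profiles $a,a'$ differing only at $l$ such that $|f(a,q_\sigma)-f(a',q_\sigma)|$ is at least a constant times $\varepsilon$. Substitute
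$$\delta_{a_l}-\delta_{a_l'}=d_{l,a_l}-d_{l,a_l'},\qquad\delta_{a_k}=\pi_k+d_{k,a_k}-\sum_zb_{k,z}d_{k,z}\quad(k\ne l).$$
This writes the difference as a combination of $O(1)$ numbers $\phi_{V,z}(q_\sigma)=\sum_\omega q_\sigma(\omega)\phi_{V,z}(\omega)$, all with $l\in V$ and with bounded coefficients. One of them has magnitude at least a constant times $\varepsilon$.

For this $(V,z)$, take $E=\sigma$ and $J=J_{V,z}$ in (3). The terms indexed by $(V,z)$ sum to $\pm\varepsilon^{|V|}\phi_{V,z}(q_\sigma)$, whose magnitude is at least a constant times $\varepsilon^{c+1}=s\theta$. In every other term, the symmetric difference involves a sent packet and so is not heavy. Those terms total $O(\beta)$. Hence $E_{S,y}$ reveals $\mu_{l,j}$. ∎

By (b), all packet fields other than the transcript take $O(s^5\log s)$ bits. A transcript takes at most $n_{j+1}^2$ bits, so all fields fit.

**Step 3: Delivery across epochs.**

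The *type* of epoch $e$ is the set $\tau$ of pairs $(l,S)$ with $I_{q_e}(l\to S)\ge\varepsilon$. There are $O(1)$ types. Influence is convex and at most $1$. Thus, if $(l,S)\in\tau$, at least a fraction $\varepsilon/2$ of the epoch's slots at each level are $(l,S)$-clear.

For each type $\tau$ and player $i$, fix a maximal sequence of distinct players $i=k_0,k_1,\dots,k_R$ such that $(k_r,S_r)\in\tau$ for $r\ge1$, where $S_r=\{k_0,\dots,k_{r-1}\}$. Let $S(\tau,i)$ be its set of members. Then $R\le c-1$, and by maximality
$$\mathrm{In}_{q_e}\big(S(\tau,i)\big)<\varepsilon\quad\text{for every epoch }e\text{ of type }\tau.\tag{4}$$

Define
$$\rho_1=\frac\varepsilon2,\qquad\rho_{j+1}=\frac\varepsilon4\Big(\frac{\rho_j}{2Kn_1}\Big)^c.$$
These numbers do not depend on $M$, and their reciprocals are polynomials in $s$. We choose $\gamma=\gamma(c)$ so that $M=s^\gamma\ge s/\rho_c^2$ for all large $s$.

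**Lemma 7.** *With overwhelming probability, the following holds for all $\tau$, $i$, and $k\in S(\tau,i)\setminus\{i\}$, and for any $c$ epochs of type $\tau$. By the end of the last of these epochs, $i$ has decoded a packet that $k$ sent in one of them. If $(i,\{k\})\in\tau$, then $i$ also trusts $k$ by that time.*

*Proof.* There are polynomially many choices, so we fix one and label the epochs $e_c<\dots<e_1$. For $j\le c-1$ and $1\le r\le\min\{j,R\}$, let $X_{j,r}$ be the set of level-$j$ slots $\sigma$ in $e_j$ such that

- $\sigma$ is $(k_r,S_r)$-clear, and
- for each $1\le h<r$, player $k_h$ points to $\sigma$ in some slot of $X_{j-1,h}$.

By Lemma 6(c) and induction on $j$, at the end of $e_1$ player $i$ decodes the packet of $k_r$ in every slot of $X_{j,r}$. The set $X_{j,r}$ depends only on pointers of levels below $j$.

We claim that $|X_{j,r}|\ge\rho_jM$ with overwhelming probability. This holds for $j=1$. Suppose it holds at level $j$, and condition on the pointers of levels below $j$. Keep exactly $\lceil\rho_jM\rceil$ slots of each $X_{j,h}$. A pointer has at most $Kn_1M$ possible values. Player $k_h$ therefore points to a given level-$(j+1)$ slot from a kept slot with probability at least
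$$1-e^{-\rho_j/(Kn_1)}\ge\frac{\rho_j}{2Kn_1},$$
independently across $h$. Epoch $e_{j+1}$ has at least $\varepsilon M/2$ clear slots at level $j+1$. The expected number of them hit by all the required players is thus at least $2\rho_{j+1}M$. This number depends on at most $cM$ pointers, each of which changes it by at most one. By (T2), it is below $\rho_{j+1}M$ with probability at most $e^{-2s/c}$. This proves the claim.

Write $k=k_r$. The first assertion holds because $X_{c-1,r}$ is nonempty. Now suppose that $(i,\{k\})\in\tau$. Each pointer of $k$ in $X_{c-1,r}$ independently lands on an $(i,\{k\})$-clear level-$c$ slot of $e_c$ with probability at least $\varepsilon/(2K)$. The probability that none does is at most $\exp(-\rho_{c-1}M\varepsilon/(2K))\le e^{-s}$. By Lemma 6(c), a cell of the forwarded transcript reveals a packet of $i$, so $i$ trusts $k$. ∎

**Step 4: Interacting players usually hold the same reports.**

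In an epoch $e$ of type $\tau$, call $i$ and $k$ *linked* if $(i,\{k\})\in\tau$ and $k\in S(\tau,i)$, or if this holds with their roles exchanged. Distinct players who are not linked satisfy
$$I_{q_e}(i\to\{k\})=O(\varepsilon).\tag{5}$$
Indeed, either $(i,\{k\})\notin\tau$, or $k\notin S(\tau,i)$ and we apply Lemma 5 and (4).

Suppose that $(i,\{k\})\in\tau$ and $k\in S(\tau,i)$. Monotonicity of influence and (4) give $i\in S(\tau,k)$, so Lemma 7 applies in both directions. After $c$ epochs of type $\tau$, player $i$ trusts $k$. After $c$ more, player $k$ has decoded a packet from $i$ that lists $k$, and so trusts $i$.

Call an epoch *bad* if two linked players hold different sets of reports at its start. In a given block, set aside the last $c$ epochs of each type. Also set aside those among the first $2c$ of their type in the phase. Each remaining bad epoch begins a time window, inside the block, that spans $c$ epochs of its type. By Lemma 7 and mutual trust, some player acquires a new report in this window. There are at most $N^2$ acquisitions per block, and each lies in at most $c$ windows of each type. Hence *each block has $O(1)$ bad epochs*.

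**Step 5: Regret.**

Fix $a^*\in\mathcal A$ and put $g_i^e=U_i(a^*,q_e)$. In every block, the conforming players' reports define $P_C$, $\tilde P_C$, and the draws $\alpha_C(e)$ for every nonempty $C\subseteq\mathcal H$, whether or not anyone uses team $C$. Surjectivity and rounding give $\tilde P_C\ge1/s$ and $\|\tilde P_C-P_C\|_1=O(\varepsilon)$.

Given the history before the block, the draws $\alpha_C(e)$ are independent across $e$ with law $\tilde P_C$. For an interval $\Gamma$ of epochs in the block and fixed weights $g^e\in[0,1]$, (T1) gives
$$\Big|\sum_{e\in\Gamma}\Big(\frac{\mathbf 1[\alpha_C(e)=\alpha]}{\tilde P_C(\alpha)}-1\Big)g^e\Big|\le\varepsilon L\tag{6}$$
except with probability $2e^{-2s}$. With overwhelming probability, (6) holds for all blocks, $C$, $\alpha$, and $\Gamma$, with $g^e=1$ and with each $g^e=g_i^e$. A player's team only grows during a block, so the epochs in which $i$ has team $C$ form an interval $\Gamma_{i,C}$. Since (6) holds for all intervals, it applies to these random ones.

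By (2) and (T1), with overwhelming probability all conforming players use their baselines in all but an $O(\varepsilon)$ fraction of every epoch. Suppose that $e\in\Gamma_{i,C}$ is not bad and that $\alpha_C(e)=a_C^*$. Then $i$ and all players linked to $i$ have their baselines from $a^*$. Changing the other players' baselines one at a time and using (5) gives
$$\bar u_i(e)\ge g_i^e-O(\varepsilon).\tag{7}$$

Let $\hat g_C(\alpha)$ be the total amount that members of $C$ add to their scores for $(C,\alpha)$ in the block. By (6), it lies in $[0,2NL]$. Each bad epoch affects an importance-weighted sum by at most $s\le\varepsilon L$. Thus (6), (7), and Step 4 give
$$\hat g_C(a_C^*)\ge\sum_{i\in C}\sum_{e\in\Gamma_{i,C}}g_i^e-O(\varepsilon L).\tag{8}$$
The definition of the scores also gives
$$\sum_{i\in C}\sum_{e\in\Gamma_{i,C}}\bar u_i(e)\ge\sum_\alpha\tilde P_C(\alpha)\hat g_C(\alpha)\ge\sum_\alpha P_C(\alpha)\hat g_C(\alpha)-O(\varepsilon L).\tag{9}$$

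Across the $s^2$ blocks, $P_C$ is the exponential-weights distribution for the gains $\hat g_C$ with rate $1/(sL)$. By (T3), its regret is $O(sL)=O(\varepsilon K)$. In each block, the intervals $\Gamma_{i,C}$ for a fixed $i$ partition the epochs. Summing (8) and (9) over blocks and teams therefore yields
$$\sum_e\sum_{i\in\mathcal H}\bar u_i(e)\ge\sum_e\sum_{i\in\mathcal H}g_i^e-O(\varepsilon K).$$

Multiplying by the epoch length and taking a union bound over $a^*$, the regret in phase $s$ is at most $O(T_s/s)$ with overwhelming probability. By the Borel–Cantelli lemma, this almost surely holds in all but finitely many phases. Let $d=d(c)$ be the degree of $T_s$. If $T$ lies in phase $s$, then $T=\Theta(s^{d+1})$. Charging the unfinished phase in full gives $R(T)\le O(s^d)$. This proves the proposition with $\nu=1/(d+1)$. ∎

### C. Proof of Proposition 3

Every phase is finite, so there are infinitely many exploration steps, and almost surely every $a\in\mathcal A$ is played. There are at most $|\mathcal A||\Omega|$ signals. From some phase onward, therefore, $Y$ is constant, it contains a signal for every $a$, and no phase ends early. Consider these phases.

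**Counting survivors.** The partitions $\Pi_i$, $i\in\mathcal H$, are distinct candidates with $|\mathcal A_i|$ cells. They survive, because player $i$ alone controls which cell of $\Pi_i$ contains the signal.

By the roll call, every choice of one cell from each survivor has a nonempty intersection. Different choices have disjoint intersections, so
$$\prod_{\Pi\text{ survives}}|\Pi|\le|Y|\le|\mathcal A||\Omega|.\tag{10}$$
The conforming partitions contribute the factor $|\mathcal A|$, and each other survivor contributes at least $m$. Hence there are at most $r=\lfloor\log_m|\Omega|\rfloor$ other survivors. Conforming players report their utilities rounded down, and all reports lie in $[0,1]$. At every signal in $Y$,
$$W-N/s\le\hat W\le W+r.\tag{11}$$
Each survivor has at least two cells, so (10) also bounds the total number of cells by $|Y|$. There are thus at most $(s+1)^{|Y|}$ plans.

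**The search.** Round a maximin profile to a profile $p^s$ whose probabilities are multiples of $1/s$. Then $\min_\omega W(p^s,\omega)\ge W^*-O(1/s)$. Consider any round, in any phase $s$, in which the conforming players use $p^s$. By (T1), the probability that it is completed with average residual welfare below $\min_\omega W(p^s,\omega)-N/s$ is at most $e^{-2s}$, whatever the deviants do. A phase has polynomially many rounds, so almost surely this happens only finitely often.

By (11), there is then a constant $\kappa$ such that, in every late phase, some plan always has rating at least $W^*-\kappa/s$. A plan that produces a round below this level is never used again in that phase. At most a fraction $1/s$ of the rounds can therefore fall below it. Since $\hat W\ge0$, its average during the search is at least $W^*-O(1/s)$. By (11), the average of $W$ is at least $W^*-r-O(1/s)$.

The other parts of a late phase take $O(s)$ timesteps. Late phase lengths are given by one polynomial in $s$, so an unfinished phase is a vanishing fraction of the elapsed time. The proposition follows. ∎
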